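# When Does Quantized Averaged Gradient Descent Stop? A Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized averaged gradient descent (QuAGD), each of $n$ nodes rounds a local gradient step to a grid, and the network then agrees on the rounded average. The iterates are known to approach a neighborhood of the optimum. Later algorithms wait for two consecutive iterates to coincide, and we ask whether this ever happens. Let $L$ be the sum of the local smoothness constants. We prove that QuAGD stops on every instance if and only if its step size is at most $1/L$. This is $n$ times smaller than the threshold of its centralized counterpart, and it lies below the whole step-size interval of the original convergence theorem. Immediately above the threshold, cycles can be exponentially long and deciding whether a run stops is PSPACE-complete. This holds even for quadratic local costs with condition numbers arbitrarily close to one and a perfectly conditioned sum. For separable global costs, we determine up to an absolute constant how much local curvature variation a cycle requires in a given dimension. Finally, we give a correction that restores termination without extra communication.

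**Keywords:** Distributed optimization, quantized communication, finite-time termination, limit cycles, computational complexity.

## 1. Introduction

Consider $n$ nodes of a directed network that cooperate to solve
$$\min_{x\in\mathbb R^p}F(x)=\sum_{i=1}^n f_i(x),$$
where only node $i$ knows $f_i$ and all messages are quantized. Rikos et al. (2023a) proposed QuAGD for this task. It alternates local gradient steps with a finite-time quantized averaging routine. Let $\mu$ and $L$ be the sums of the local strong convexity and smoothness constants. Their theorem gives linear convergence to a neighborhood of the optimum for step sizes
$$\alpha\in\Big(\frac{n(\mu+L)}{4\mu L},\ \frac{2n}{\mu+L}\Big).\tag{1}$$

Later work depends on what happens inside that neighborhood. In Rikos et al. (2023b), QuAGD is described as converging in finitely many iterations, and the event $x^{[k+1]}=x^{[k]}$ triggers refinement of the quantizer or termination. Rikos et al. (2024) use the same trigger with a three-bit quantizer. Wu et al. (2026) add momentum and obtain an accelerated rate. The convergence theorems of these papers bound the error by a decaying term plus a quantization term. Such a bound cannot distinguish a fixed point from a cycle.

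Related phenomena are known in other models. El Chamie et al. (2014) show that a deterministic quantized averaging scheme can end in a cycle. Rounding causes limit cycles in recursive digital filters (Claasen et al., 1976). Xia et al. (2023) analyze rounded gradient descent on one machine. Chatziafratis et al. (2019) prove that online gradient descent can simulate space-bounded computation, using a loss that changes from step to step. To our knowledge, no earlier work determines when QuAGD stops.

**Main Contributions.** We answer this question as follows.

- **The threshold is exactly $1/L$.** Every run stops if $\alpha\le 1/L$, with an explicit iteration bound if $\alpha<1/L$ (Theorem 1). For all $0<\mu<L$ and every $\alpha>1/L$, some run never stops (Theorem 2). For $n\ge2$, this includes every step size in (1).
- **Above the threshold, QuAGD simulates space-bounded computation.** For each fixed $n\ge2$ and $1/L<\alpha\le 2n/(\mu+L)$, termination is PSPACE-complete, and cycles can have length $2^{\Omega(p)}$ (Theorem 3). Centralized rounded descent stops on the same global costs with the same step size.
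- **The dimension enters logarithmically.** For separable $F$, the local curvature variation that is necessary and sufficient for a cycle has order $1/(\sqrt n\log(p/n))$ (Theorem 4).
- **A local correction restores termination** for every $\alpha<2n/L$ (Proposition 1).

We borrow several ideas. Energy arguments for threshold dynamics go back to Goles and Olivos (1980). Our cycle exploits the logarithmic growth of triangular truncation, which Oswald (1994) used to construct slow relaxation methods. The simulation draws on three-phase logic (Goto, 1959) and on the clocked simulation of asymmetric networks by symmetric ones (Orponen, 1996). The converse in Theorem 4 uses the classical Rademacher–Menshov chaining argument. The correction is a form of magnitude truncation (Claasen et al., 1976).

## 2. Notation and Background

**Notation.** Floors act componentwise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. A function is *separable* if it is a sum of functions of single coordinates. A quadratic is *isotropic* if its Hessian is a multiple of $I$.

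We use the following standard fact. If $\phi$ is $\hat\mu$-strongly convex and $\hat L$-smooth, then for every real $a$,
$$\xi\mapsto a\xi-\nabla\phi(\xi)\ \text{ is Lipschitz with constant }\max\{|a-\hat\mu|,|a-\hat L|\}.\tag{2}$$

**QuAGD.** With quantization level $\Delta>0$, one iteration is
$$x_i^{[k+\frac12]}=x_i^{[k]}-\alpha\nabla f_i(x_i^{[k]}),\qquad x_i^{[k+1]}=\Delta\Big\lfloor\frac1n\sum_{l=1}^n\big\lfloor x_l^{[k+\frac12]}/\Delta\big\rfloor\Big\rfloor.\tag{3}$$
For $k\ge1$, all nodes hold the same grid point $x^{[k]}$.

**Output of the Averaging Routine.** The outer floor in (3) comes from the stopping test of the routine, as listed in Rikos et al. (2023b) and Wu et al. (2026). For each coordinate, node $i$ holds masses $y_i$ and $z_i\ge1$, and $\sum_i y_i/\sum_i z_i$ equals the average $\bar y$ of the integer inputs. The routine returns $m=\min_i\lfloor y_i/z_i\rfloor$ once $\max_i\lceil y_i/z_i\rceil\le m+1$. All ratios then lie in $[m,m+1]$ and at least one is below $m+1$, so $m=\lfloor\bar y\rfloor$. The graph and the random routing therefore do not affect the iterates.

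The original listing (Rikos et al., 2023a) tests stored copies of the ratios and may treat an integer $\bar y$ differently. We take (3) as the definition. However, our counterexamples and Proposition 1 hold for any routine that returns an integer in $[\bar y-1,\bar y]$ and returns $\bar y$ when all inputs agree.

**Threshold Networks.** Given $M\in\mathbb Z^{N\times N}$, $\tau\in\mathbb Z^N$ and $\sigma^0\in\{0,1\}^N$, a threshold network evolves in $\{0,1\}^N$ by the rule
$$\sigma^{r+1}_v=1\iff (M\sigma^r)_v\ge\tau_v.$$
Its neurons can implement AND and OR gates, with or without negated inputs.

## 3. Problem Formulation

A run *stops* if $x^{[k+1]}=x^{[k]}$ for some $k\ge1$. It is then constant forever. We study the following problem.

**P1.** Given $n$, $\mu$ and $L$, for which $\alpha>0$ does every run stop, and what can happen for the remaining step sizes?

We work in grid units. Put $\xi=x/\Delta$ and
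$$\phi_i(\xi)=\frac{\alpha}{\Delta^2}f_i(\Delta\xi),\qquad g_i=-\nabla\phi_i,\qquad \phi=\frac1n\sum_i\phi_i,\qquad \bar g=-\nabla\phi.$$
We write $g_{ij}$ for the $j$th entry of $g_i$. On $\mathbb Z^p$, iteration (3) becomes $\xi^{[k+1]}=T(\xi^{[k]})$, where
$$T(\xi)=\Big\lfloor\frac1n\sum_i\lfloor\xi+g_i(\xi)\rfloor\Big\rfloor=\xi+\Big\lfloor\frac1n\sum_i\lfloor g_i(\xi)\rfloor\Big\rfloor.$$

## 4. Finite-Time Termination of Quantized Averaged Gradient Descent

**Assumption 1.** Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth on $\mathbb R^p$, with $\mu_i>0$. We set $\mu=\sum_i\mu_i$ and $L=\sum_iL_i$.

Under this assumption, $\phi$ has constants $\hat\mu=\alpha\mu/n$ and $\hat L=\alpha L/n$. Its minimizer is $\xi^*=x^*/\Delta$, where $x^*$ minimizes $F$.

### 4.1 Termination for Small Step Sizes

**Lemma 1.** *Let $\xi\in\mathbb Z^p$ and $d=T(\xi)-\xi$. For every $j$,*
$$d_j\le\bar g_j(\xi)<d_j+2-\tfrac1n.\tag{4}$$
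*If $\hat\mu+\hat L\le2$, then also*
$$\|T(\xi)-\xi^*\|\le(1-\hat\mu)\|\xi-\xi^*\|+2\sqrt p.\tag{5}$$

*Proof.* The integer $S=\sum_i\lfloor g_{ij}\rfloor$ satisfies $nd_j\le S\le nd_j+n-1$ and $S\le n\bar g_j<S+n$. This gives (4). Combining (4) with (2) for $a=1$ gives (5). ∎

The interval in (4) is shorter than two by $1/n$. This gap makes a tilted version of the cost a Lyapunov function.

**Theorem 1.** *Let $n\ge1$ and let Assumption 1 hold. If $\alpha\le1/L$, every run stops, at a point within $2n\sqrt p\,\Delta/(\alpha\mu)$ of $x^*$. If $\alpha<1/L$, the number of $k\ge1$ with $x^{[k+1]}\neq x^{[k]}$ is at most*
$$\Big\lceil\frac n{\alpha\mu}\ln\Big(1+\frac{\|x^{[1]}-x^*\|}\Delta\Big)\Big\rceil+\frac{4n^2Lp}{\alpha\mu^2(1-\alpha L)}.\tag{6}$$

*Proof.* Put $c=1-\frac1{2n}$ and $\Phi(\xi)=\phi(\xi)+c\mathbf 1^\top\xi$. By (4),
$$-\nabla\Phi(\xi)=d+\rho,\qquad -c\le\rho_j<c.$$
Since $d_j$ is an integer,
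$$d_j(d_j+\rho_j)\ge d_j^2-c|d_j|\ge\frac{d_j^2}{2n},$$
and the first inequality is strict if $d_j<0$. Smoothness now gives
$$\Phi(T(\xi))\le\Phi(\xi)-\frac{1-\alpha L}{2n}\|d\|^2,\tag{7}$$
with strict inequality if $d$ has a negative entry.

Let $\alpha L\le1$. The run stays in a sublevel set of $\Phi$, which contains finitely many grid points, so it is eventually periodic. A cycle of length at least two contains a step with a negative entry, and $\Phi$ would decrease strictly around it. Hence the run stops. At a fixed point, (4) gives $\|\bar g\|\le2\sqrt p$, so $\|\xi-\xi^*\|\le2\sqrt p/\hat\mu$.

For (6), let $\zeta$ minimize $\Phi$, so that $\|\zeta-\xi^*\|\le\sqrt p/\hat\mu$. By (2), $\|T(\xi)-\zeta\|\le(1-\hat\mu)\|\xi-\zeta\|+\sqrt p$. Iterating gives
$$\|\xi^{[1+k]}-\zeta\|\le(1-\hat\mu)^k\|\xi^{[1]}-\xi^*\|+\sqrt p/\hat\mu.$$
When $k$ equals the first term of (6), the right side is at most $2\sqrt p/\hat\mu$. At that time $\Phi-\Phi(\zeta)\le2\hat Lp/\hat\mu^2$. By (7), each later move lowers $\Phi$ by at least $(1-\alpha L)/(2n)$, which gives the second term. ∎

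**Remark 1.** Two familiar cases allow much larger steps. If all nodes hold the same cost $F/n$, then $T$ is centralized rounded descent, and Theorem 1 for one node gives termination for $\alpha\le n/L$. If $p=1$ and $\alpha L_i\le1$ for all $i$, then $T$ is nondecreasing. Runs are then monotone, and they stop because (5) keeps them bounded.

### 4.2 Cycles Above the Threshold

Let $n\ge2$, fix $a\in(1/n,1)$, and put $b=1-a$. Our runs stay in $\{0,1\}^p$. We call a coordinate *low* if it equals 0 and *high* if it equals 1.

Each coordinate is assigned to one node, its *owner*. Let $\Pi_i$ be the projection onto the coordinates owned by node $i$. We take
$$g_i(\xi)=\mathbf 1-\tfrac12\Pi_i\mathbf 1-a\big(\xi-\tfrac12\mathbf 1\big)+e_i(\xi),\qquad\sum_ie_i=0,\tag{8}$$
where each $e_i$ is affine with symmetric Jacobian $E_i$. Then $f_i$ is a quadratic with Hessian $(aI-E_i)/\alpha$, and $F$ is isotropic.

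**Lemma 2.** *Let $\xi\in\{0,1\}^p$, and let node $o$ own coordinate $j$. Suppose that $|e_{oj}(\xi)|\le\frac12$, and that $|e_{ij}(\xi)|<\frac a2$ for all $i\ne o$. Then $T_j(\xi)\in\{0,1\}$. If coordinate $j$ is low, it flips exactly when $e_{oj}\ge b/2$. If it is high, it flips exactly when $e_{oj}<-b/2$.*

*Proof.* For $i\ne o$,
$$\xi_j+g_{ij}=\tfrac32+b(\xi_j-\tfrac12)+e_{ij}\in(1,2),$$
so these nodes submit 1 to the averaging routine. The owner submits the floor of $1+b(\xi_j-\frac12)+e_{oj}\in(0,2)$, which is 0 or 1. The floor of the average therefore equals the owner's input. ∎

We now build a *clock*, in which one coordinate flips per iteration. Each flip needs a push of size $b/2$, although $\|E_i\|$ must be small. We obtain the push by adding small contributions from many length scales.

Let $W\ge1$ be an integer, and let $P\ge n(W+1)$ be a multiple of $n$. Write $s=\xi-\frac12\mathbf 1\in\mathbb R^P$, with entries $s_0,\dots,s_{P-1}$. Extend the index to $\mathbb Z$ by $s_{j+P}=-s_j$. The shift $(Us)_j=s_{j+1}$ is then orthogonal. Node $i$ owns the indices $j\equiv i\pmod n$.

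Define the $2P$ distinct clock states by
$$s_j(t)=\begin{cases}+\frac12,&t-j\in\{1,\dots,P\}\pmod{2P},\\-\frac12,&\text{otherwise.}\end{cases}$$
From $s(t)$ to $s(t+1)$, only the coordinate $j\equiv t\pmod P$ flips. Also, $s(t+P)=-s(t)$. Put
$$\Lambda=\sum_{l=1}^W\frac1l,\qquad h_r=\frac1{2n\Lambda\lceil r/n\rceil},\qquad H=\sum_{r=1}^{nW}h_r(U^r-U^{-r}).$$
Choose $\varepsilon$, and define $\gamma$ and $C_i$, by
$$0<\varepsilon\le\min\Big\{\frac{bh_1}2,\frac{a-1/n}8\Big\},\qquad\gamma=\frac{n(b+2\varepsilon)}{n-1},\qquad C_i=\gamma(H\Pi_i-\Pi_iH).\tag{9}$$
Each $C_i$ is symmetric because $H$ is skew-symmetric, and $\sum_iC_i=0$. Note also that $b/2+4\varepsilon\le\frac12$.

**Lemma 3.** *Let node $o$ own coordinate $j$.*

*(i) For every $s\in\{\pm\frac12\}^P$, we have $|(C_os)_j|\le\frac b2+\varepsilon$, and for $i\ne o$,*
$$|(C_is)_j|\le\frac{b/2+\varepsilon}{n-1}\le\frac a2-4\varepsilon.$$

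*(ii) The quantity $-2s_j(t)\,(C_os(t))_j$ equals $\frac b2+\varepsilon$ if $t\equiv j\pmod P$. Otherwise it is at most $\frac b2-\varepsilon$.*

*(iii) For every $i$, we have $\|C_i\|\le\dfrac{8b}{\sqrt n\,\ln(W+1)}$.*

*Proof.* Fix $i$. Let $\delta_l=1$ if $l\equiv i\pmod n$, and $\delta_l=0$ otherwise. Then
$$(C_is)_j=\gamma\sum_{r=1}^{nW}h_r\big[(\delta_j-\delta_{j-r})s_{j-r}-(\delta_j-\delta_{j+r})s_{j+r}\big].\tag{10}$$

(i) The weights $h_r$ sum to $1/(2n)$ on each residue class modulo $n$. Hence the absolute values of the coefficients in (10) sum to $\gamma(1-1/n)=b+2\varepsilon$ if $i=o$, and to $\gamma/n$ otherwise. This gives the two bounds on $|(C_is)_j|$. Finally, $na-1\ge8n\varepsilon$ implies
$$\frac a2-\frac{b/2+\varepsilon}{n-1}=\frac{na-1-2\varepsilon}{2(n-1)}\ge4\varepsilon.$$

(ii) Since $s(t+P)=-s(t)$, it suffices to consider $j-P<t\le j$, where $s_j(t)=-\frac12$. At $t=j$ we have $s_{j-r}=\frac12$ and $s_{j+r}=-\frac12$ for $1\le r\le nW$. Every term of (10) is then maximal, and the sum is $b/2+\varepsilon$. For $j-P<t<j$ we have $s_{j-1}(t)=-\frac12$. Since $\delta_j-\delta_{j-1}=1$, this term falls short of its maximum by $\gamma h_1\ge bh_1\ge2\varepsilon$.

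(iii) Write $\Pi=\Pi_i$. With respect to $\Pi$, the symmetric matrix $C_i$ has zero diagonal blocks. Hence $\|C_i\|=\gamma\|\Pi H(I-\Pi)\|$. The product $\Pi U^r(I-\Pi)$ vanishes if $n\mid r$ and equals $\Pi U^r$ otherwise. Grouping exponents by residue gives
$$\Pi H(I-\Pi)=\frac{XY}{2n\Lambda},\qquad X=\sum_{r=1}^{n-1}\Pi U^r,\qquad Y=\sum_{l=1}^W\frac{U^{n(l-1)}-U^{-nl}}l.$$
Here $XX^\top=(n-1)\Pi$, so $\|X\|=\sqrt{n-1}$. Diagonalizing $U^n$ gives
$$\|Y\|\le2\sup_{0<\vartheta\le\pi}\Big|\sum_{l=1}^W\frac{\sin((l-\frac12)\vartheta)}l\Big|.$$
The terms with $l\le1/\vartheta$ contribute at most 1. Sums of $\sin((l-\frac12)\vartheta)$ over consecutive $l$ are bounded in absolute value by $1/\sin(\vartheta/2)\le\pi/\vartheta$. By Abel summation, the remaining terms contribute at most $\pi$. Thus $\|Y\|\le2(1+\pi)$.

Since $h_1\le\frac14$, we have $\gamma\le\frac{5nb}{4(n-1)}$. Therefore
$$\|C_i\|\le\frac{5(1+\pi)b}{4\sqrt{n-1}\,\Lambda}.$$
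The claim follows from $n-1\ge n/2$ and $\Lambda\ge\ln(W+1)$. ∎

By Lemmas 2 and 3, the choice $e_i=C_is$ in (8) makes QuAGD visit $s(0),s(1),\dots$ with period $2P$.

**Theorem 2.** *Let $n\ge1$, $0<\mu<L$, $\Delta>0$ and $\alpha>1/L$. There are quadratic costs satisfying Assumption 1 with $\mu_i=\mu/n$ and $L_i=L/n$, and with isotropic sum, on which some run never stops. Consequently, QuAGD stops on all instances with parameters $n,\mu,L$ if and only if $\alpha\le1/L$.*

*Proof.* If $\hat L>1$, take $p=1$ and $g_i(\xi)=\frac12-\hat L(\xi-\frac12)$ for all $i$. Then $g_i>1$ for $\xi\le0$ and $g_i<0$ for $\xi\ge1$, so $T$ has no fixed point.

Otherwise $1/n<\hat L\le1$, which forces $n\ge2$. Choose $a$ with $\max\{1/n,\hat\mu\}<a<\hat L$. By Lemma 3(iii), for large $W$ the spectrum of each $aI-C_i$ lies in $[\hat\mu,\hat L]$. The clock is then the required instance. ∎

**Remark 2.** Along the clock, no entry of $\xi+g_i(\xi)$ is an integer. The cycle therefore survives all sufficiently small perturbations of the local gradients. Rounding to the nearest grid point does not change the threshold either. For integer $S$, we have $\lfloor S/n+\frac12\rfloor=\lfloor(S+\lfloor n/2\rfloor)/n\rfloor$, so an offset in either rounding stage can be absorbed into linear terms of the $f_i$.

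### 4.3 Complexity of Deciding Termination

We next let the clock drive a threshold network. Hessians are symmetric, whereas the weights of the network need not be. We handle this with three layers of neurons, timed so that the unwanted input of each layer is zero when that layer is updated.

**Theorem 3.** *Fix $n\ge2$ and rationals $\Delta>0$, $0<\mu<L$ and $1/L<\alpha\le2n/(\mu+L)$. Given rational quadratic costs with $\mu_i=\mu/n$ and $L_i=L/n$, and a starting grid point, deciding whether QuAGD stops is PSPACE-complete. For arbitrarily large $p$, there are cycles of length $2^{\Omega(p)}$, and there are runs that stop only after $2^{\Omega(p)}$ iterations. All these statements hold with $F$ isotropic.*

*Proof.* By (5), a run stays in a ball whose grid points have polynomial bit length. Simulating it with a step counter shows membership in PSPACE.

For the other claims, let $(M,\tau,\sigma^0)$ be a threshold network with $N$ neurons. We construct, in polynomial time, an instance of dimension $O(N)$ whose run stops exactly when $\sigma_1^{3r}=1$ for some $r\ge0$.

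*Step 1: construction.* The hypotheses give $\hat\mu<1$ and $\hat L>1/n$. Choose a rational $a$ with
$$\max\{1/n,\hat\mu\}<a<\min\{1,\hat L\},$$
and put $\eta=\min\{a-\hat\mu,\hat L-a\}$. Choose $W$ so that the bound in Lemma 3(iii) is at most $\eta/2$. Then choose a rational $\varepsilon\le\eta/8$ satisfying (9). These constants do not depend on the network.

Let $P$ be the least multiple of $3n$ with $P\ge\max\{n(W+1),3N/\varepsilon^2\}$. Put
$$K=\frac{2P}3,\qquad\beta=\frac b{8P},\qquad A=\frac b2+\beta,\qquad\kappa=\frac\varepsilon A.$$
Then $3\beta\le\varepsilon$, $A\le\frac12$, $\kappa\le\frac14$ and $A/P>4\beta$.

Append to the clock three layers $u^0,u^1,u^2$ of $N$ coordinates each, all owned by node 1. Layer indices are taken modulo 3. We call $u^0_1$ the *alarm*. Define
$$\omega_{\lambda v}(s)=\tfrac4P\,s(\lambda K)^\top s\quad\text{for }(\lambda,v)\ne(0,1),\qquad\omega_{01}(s)=(1-\kappa)\tfrac4P\,s(0)^\top s-2\kappa s_1.$$
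Since $s_1(0)=-\frac12$, each $\omega_{\lambda v}(s(t))$ behaves as follows:

- it equals $1$ if $t\equiv\lambda K\pmod{2P}$, which we call a *peak* of layer $\lambda$;
- it equals $-1$ if $t\equiv\lambda K+P\pmod{2P}$, which we call a *trough*;
- at all other times its absolute value is at most $1-1/P$.

With $R=1+2\sum_{v,w}|M_{vw}|+\sum_v|\tau_v|$, set
$$\Psi=\sum_{\lambda,v}u^\lambda_v\big(A\,\omega_{\lambda v}(s)-\beta\big)+\frac\beta R\sum_\lambda(u^\lambda)^\top(Mu^{\lambda-1}-\tau).$$
In (8), take
$$e_1=C_1s+\nabla\Psi,\qquad e_i=C_is-\frac{\nabla\Psi}{n-1}\quad(i\ge2),$$
where $C_is$ is padded with zeros. These fields sum to zero.

*Step 2: curvature.* The Hessian of $\Psi$ is a sum of three symmetric matrices. The first consists of a $P\times3N$ off-diagonal block and its transpose, with entries of size at most $1/P$. Its norm is at most $\sqrt{3N/P}\le\varepsilon$. The second couples the alarm to $s_1$ and has norm $2A\kappa=2\varepsilon$. The third couples the layers and has absolute row sums at most $\beta$. Hence $\|\nabla^2\Psi\|\le4\varepsilon\le\eta/2$. It follows that $\|E_i\|\le\eta$, so the costs have the required constants.

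*Step 3: the clock.* On $\{0,1\}^p$,
$$\frac{\partial\Psi}{\partial s_j}=\rho_j-2\varepsilon\,u^0_1\,\mathbb 1_{\{j=1\}},\qquad|\rho_j|\le\frac{3N}P\le\frac\varepsilon2.\tag{11}$$
By Lemma 3(i), Lemma 2 still applies to every clock coordinate. By Lemma 3(ii), the clock moves from $s(t)$ to $s(t+1)$ whenever the alarm is low.

*Step 4: the layers.* At coordinate $u^\lambda_v$, the owner's field is
$$e=A\,\omega_{\lambda v}-\beta+\beta\iota,\qquad\iota=\frac{(Mu^{\lambda-1}+M^\top u^{\lambda+1}-\tau)_v}R\in(-1,1).$$
Thus $|e|\le b/2+\varepsilon$. Every other node has the field $-e/(n-1)$, so Lemma 2 applies by the last inequality in Lemma 3(i). There are three cases.

- At a peak, $e=b/2+\beta\iota$. A low coordinate becomes high exactly when $\iota\ge0$.
- At a trough, $e=-b/2-2\beta+\beta\iota<-b/2$. The layer is reset to zero.
- At other times, $|e|\le b/2+3\beta-A/P<b/2$. The layer does not change.

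*Step 5: the run.* Start at time $t=1$ from $s(1)$, $u^0=\sigma^0$ and $u^1=u^2=0$. We claim that, if the alarm was low at all earlier times, then at time $rK+1$
$$u^r=\sigma^r,\qquad u^{r+1}=0.$$
This holds for $r=0$. Among the times $rK+1,\dots,(r+1)K$, the only trough is that of layer $r+2$, at time $rK+K/2$. The only peak is that of layer $r+1$, at time $(r+1)K$. At this peak $u^{r+1}=u^{r+2}=0$, and $R\iota=(M\sigma^r-\tau)_v$. Layer $r+1$ therefore becomes $\sigma^{r+1}$, which proves the claim by induction.

If $\sigma_1^{3r}=0$ for all $r$, the alarm stays low and the clock runs forever. Otherwise, the alarm is first high at a time $3rK+1\equiv1\pmod{2P}$. By (11), the owner's field at clock coordinate 1 is then at most $b/2-\varepsilon/2$, so this coordinate stays low. No other clock coordinate flips. No layer changes either, since peaks and troughs occur only at multiples of $P/3\ge2$. The run has stopped.

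*Step 6: choice of the network.* Consider a polynomial-space Turing machine on a cyclic tape. Encode its configurations so that the next symbol in each cell is a function of three adjacent symbols. Use an AND neuron for each cell and triple of symbols, and an OR neuron for each cell and symbol. Initialize the OR neurons to the starting configuration and the AND neurons to zero. Two updates then perform one machine step. Let neuron 1, initially zero, be the OR of itself and all neurons that represent an accepting state. The resulting run stops exactly when the machine accepts. This proves PSPACE-hardness.

Next, consider a $q$-bit counter. An increment replaces each bit by its exclusive OR with the AND of all lower bits. This is the OR of two threshold functions, so $3q$ neurons perform one increment in two updates. If an additional neuron 1 is held at zero, the run enters a cycle of length at least $2^q$. If the counter starts from zero and neuron 1 instead turns on permanently when all bits equal one, the run stops, but only after at least $2^q$ iterations. In both cases $p=O(q)$. ∎

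In these instances, $\alpha F/n$ has Hessian $aI$ with $a<1$. By Theorem 1 for one node, centralized rounded descent on $F/n$ stops with the same $\alpha$ and $\Delta$. The behavior in Theorem 3 is therefore caused by rounding before averaging.

### 4.4 Dependence on the Dimension

The clock needs a high dimension when the local Hessians are close to $aI/\alpha$. We now show that, for separable global costs, its tradeoff is optimal up to an absolute constant. The local costs need not be separable or quadratic.

**Theorem 4.** *Let $n\ge2$, $p\ge2n$ and $1/n<a<1$. Consider instances in dimension $p$ with separable $F$, such that $\alpha\mu_i=a-\eta>0$ and $\alpha L_i=a+\eta\le1$ for all $i$.*

*(i) If $\eta\ge\dfrac{8(1-a)}{\sqrt n\,\ln\lfloor p/n\rfloor}$, some such instance has a run that never stops.*

*(ii) If $\eta<\dfrac{1-a}{2\sqrt n\,\log_2(16p/n)}$, every run on every such instance stops.*

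*Proof.* For (i), use the clock with $W=\lfloor p/n\rfloor-1$ and $P=n(W+1)$. On the remaining $p-P$ coordinates, use (8) with $e_i=0$.

For (ii), suppose that a run does not stop. By (5), it enters a cycle $\xi(0),\xi(1),\dots$ of length at least two.

*Step 1: the cycle lies in a unit cube.* By separability, $\bar g_j$ depends only on $\xi_j$. It is strictly decreasing, and $\xi_j+\bar g_j(\xi_j)$ is nondecreasing. Let $r$ be the largest integer with $\bar g_j(r)\ge1$. By (4),
$$\xi_j\le r\ \Longrightarrow\ d_j\ge0\ \text{ and }\ \xi_j+d_j\le r+1+\bar g_j(r+1)<r+2,$$
$$\xi_j\ge r+1\ \Longrightarrow\ d_j\le0\ \text{ and }\ \xi_j+d_j>r+\bar g_j(r)-2\ge r-1.$$
On a cycle, coordinate $j$ is therefore constant or stays in $\{r,r+1\}$. Let $q(t)$ count the flips of all coordinates at times $0,\dots,t-1$. Then
$$\|\xi(t')-\xi(t)\|^2\le q(t')-q(t)\qquad(t\le t').\tag{12}$$

*Step 2: each reversal changes a local gradient.* Let $t<t'$ be consecutive flip times of coordinate $j$. The sum $\sum_i\lfloor g_{ij}\rfloor$ is at least $n$ at one of these times and at most $-1$ at the other. Some floor thus changes by at least two, so some $g_{ij}$ changes by more than one. Put $w_i(\xi)=g_i(\xi)+a\xi$, which is $\eta$-Lipschitz by (2). For some $i$,
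$$|w_{ij}(\xi(t'))-w_{ij}(\xi(t))|>1-a.\tag{13}$$

*Step 3: chaining.* Let $J=\lceil\log_2(2p/n)\rceil$. For $0\le\nu\le2^J$, define
$$t_\nu=\min\{t:q(t)\ge\nu n\},\qquad V_j(\nu)=\big(w_{ij}(\xi(t_\nu))\big)_{i=1}^n\in\mathbb R^n.$$
Put $Q=q(t_{2^J})\ge2p$. Before time $t_{2^J}$, there are at least $Q-p\ge Q/2$ pairs of consecutive flips of one coordinate.

For $t<t_{2^J}$, let $\nu(t)=\lfloor q(t)/n\rfloor$. By (12), $\|\xi(t)-\xi(t_{\nu(t)})\|\le\sqrt n$. Hence (13) gives, for each pair,
$$\|V_j(\nu(t'))-V_j(\nu(t))\|\ge\theta:=1-a-2\eta\sqrt n>0.$$
Split $[\nu(t),\nu(t')]$ into at most $2(J+1)$ dyadic intervals and apply the Cauchy–Schwarz inequality. For a fixed $j$, no dyadic interval is used twice. Summing over all pairs gives
$$\frac Q2\theta^2\le2(J+1)\sum_{[\nu,\nu']}\sum_j\|V_j(\nu')-V_j(\nu)\|^2\le2(J+1)\,n\eta^2\sum_{[\nu,\nu']}\|\xi(t_{\nu'})-\xi(t_\nu)\|^2,$$
where $[\nu,\nu']$ ranges over the dyadic subintervals of $[0,2^J]$ with integer endpoints.

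By (12), each of the $J+1$ dyadic levels contributes at most $Q$ to the last sum. Thus $\theta\le2(J+1)\eta\sqrt n$, and
$$1-a\le2(J+2)\eta\sqrt n\le2\eta\sqrt n\,\log_2(16p/n).$$
This contradicts the hypothesis. ∎

### 4.5 A Correction That Restores Termination

Lowering $\alpha$ from $n/L$ to $1/L$ guarantees termination, but it worsens both the rate and the limiting error bound in (5) by a factor $n$. The following rule avoids this cost.

For $k\ge1$, every node knows $\xi^{[k]}$ and the output of the averaging routine, so it knows $d=T(\xi^{[k]})-\xi^{[k]}$. Let each node set
$$\xi^{[k+1]}=\xi^{[k]}+\tilde d,\qquad\tilde d_j=\begin{cases}d_j,&d_j\ge0,\\\min\{d_j+2,0\},&d_j<0.\end{cases}\tag{14}$$

**Proposition 1.** *Let Assumption 1 hold and let $0<\alpha<2n/L$. Under (14), every run stops, at a point within $2n\sqrt p\,\Delta/(\alpha\mu)$ of $x^*$. If $\alpha\le2n/(\mu+L)$, the corrected iteration also satisfies (5).*

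*Proof.* We use only $d_j\le\bar g_j<d_j+2$. If $\tilde d_j>0$, then $\bar g_j\ge\tilde d_j$. If $\tilde d_j<0$, then $\bar g_j<\tilde d_j$. Hence $\bar g^\top\tilde d\ge\|\tilde d\|^2$, and
$$\phi(\xi+\tilde d)\le\phi(\xi)-(1-\hat L/2)\|\tilde d\|^2.$$
Each move lowers $\phi$ by at least $1-\hat L/2>0$, so the run stops. Moreover, $|\tilde d_j-\bar g_j|\le2$ in every case. This gives (5) as in Lemma 1, and the final error bound as in Theorem 1. ∎

## 5. An Illustrative Example

For step sizes in (1), a cycle can already occur with two nodes in two dimensions. Take $\alpha=\Delta=1$, write $s=x-\frac12\mathbf 1$, and let
$$f_1(x)=\tfrac12s^\top\begin{pmatrix}0.9&0.2\\0.2&0.5\end{pmatrix}s-\tfrac12s_1-s_2,\qquad f_2(x_1,x_2)=f_1(x_2,x_1).$$
The Hessians have eigenvalues $0.7\pm\sqrt{0.08}$, so we may take $\mu_i=0.4$ and $L_i=1$. The interval (1) is then $(7/8,10/7)$, which contains $\alpha$. Direct calculation gives the following values.

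| $x^{[k]}$ | $x_1^{[k+1/2]}$ | $x_2^{[k+1/2]}$ | Average of floors | $x^{[k+1]}$ |
|---|---|---|---|---|
| $(0,0)$ | $(1.05,1.35)$ | $(1.35,1.05)$ | $(1,1)$ | $(1,1)$ |
| $(1,1)$ | $(0.95,1.65)$ | $(1.65,0.95)$ | $(0.5,0.5)$ | $(0,0)$ |

The run alternates forever. This is consistent with the neighborhood bound of Rikos et al. (2023a). However, the zooming algorithm of Rikos et al. (2023b) coincides with QuAGD until two consecutive iterates agree. On this instance it never refines its quantizer and never terminates. With (14), the run stops at $(1,1)$.

## 6. Conclusions and Future Directions

QuAGD stops on every instance exactly when $\alpha\sum_iL_i\le1$. Just above this threshold, it can simulate any space-bounded computation on a single grid cell, even though the global cost is perfectly conditioned. Algorithms that wait for equal consecutive iterates therefore need a small step size, additional structure in the costs, or a correction such as (14).

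The threshold is a worst case over all dimensions, and the dimension of our examples grows rapidly as $\alpha$ approaches $1/L$. Theorem 4 quantifies the role of the dimension only for separable global costs. The exact threshold in a fixed dimension for general $F$ remains open, as does the corresponding question for methods with momentum.
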